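# Sparse random matrices with smooth weights: the mobility edge and the ferromagnetic bump at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric random matrices with a large but fixed mean number $p$ of non-zero entries per row. The modulus of these entries has mean one and a smooth density with compact support in $(0,\infty)$. We prove that the operator obtained in the thermodynamic limit has a sharp mobility edge $E_c$. On the infinite cluster its spectrum is purely absolutely continuous for $0<|E|<E_c$ and pure point for $|E|>E_c$. The edge is located at the "bump" that appears in the spectrum when all entries are made positive. We show that, for large $p$, the bump is asymptotically a Lorentzian resonance, with centre $E_b=p+O(1)$ and half-width $\Gamma=e^{-(c+o(1))p^2\ln p}$. The edge and the bump are related by $E_c-E_b\sim 2\sqrt{\Gamma\,p\ln p/\pi}$.

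## 1. Introduction

Sparse random matrices describe hopping on random networks, dilute magnets, and the adjacency structure of random graphs. When the mean connectivity $p$ stays finite, their density of states has unbounded tails beyond a band of width of order $\sqrt p$ [1]. Mirlin and Fyodorov predicted an Anderson transition in these ensembles [2], and a mobility edge separating extended from localized states has since been studied numerically [3].

Semerjian and Cugliandolo [4], using the single defect approximation of [5], traced the tails to sites of large connectivity, which we call hubs. They also reported two numerical observations for $p=10$. The states just outside the band appeared localized. For positive entries, a bump of weight $1/N$ appeared near $p+1$. The tails extend beyond the bump when $N\to\infty$, so it cannot remain an isolated eigenvalue. We show, for smooth weights and large $p$, that it survives as a resonance and marks the mobility edge.

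Rigorous results at fixed $p$ are partial. The limiting spectral measure of the adjacency matrix has a continuous part for $p>1$ [6]. The limiting operator has absolutely continuous spectrum for large $p$ [7]; see also [8] on its emergence. The eigenvectors of the most extreme eigenvalues are localized [9]. A transition is known when $p$ is of order $\ln N$, where it occurs at the edge of the band [10].

More is known for the Anderson model on the regular tree. There the mobility edge at weak disorder was predicted to lie near the degree, outside the unperturbed band [11, 12], and the isolated eigenvalue of finite graphs was studied together with it in [13]. Aizenman and Warzel proved the underlying mechanism of resonant delocalization [14]. For large degree and strong disorder, Bapst located the transition asymptotically [15], and Aggarwal and Lopatto proved that it is sharp [16]. Lévy matrices are treated in [17]. We know of no earlier proof of a sharp edge for a sparse ensemble with fixed $p$.

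In this article we give such a proof for large $p$, when the entries have a smooth density and are bounded away from zero and infinity. Entries equal to $\pm1$, the main example of [4], are not covered. Section 2 states the results. Section 3 studies the cavity recursion on the real axis. Section 4 gives criteria for the two phases, in terms of the transfer operator of [11]. Section 5 shows that the criteria meet at one energy, and Section 6 treats the bump. The criteria follow the ideas of [14, 18], and obtaining sharpness from the monotonicity of an eigenvalue is the strategy of [16, 17]. We prove all the versions that we use.

## 2. Definitions and results

Let $H_N$ be a symmetric $N\times N$ matrix with zero diagonal and independent, identically distributed entries above it, each non-zero with probability $p/N$. We write $J$ for the modulus of a non-zero entry. The signs may have any law. Throughout we assume:

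**(W)** $J^2$ has a $C^\infty$ density $w$ with compact support in $(0,\infty)$, and $\mathbb EJ=1$.

We call $b$ the largest point in the support of $J$ and set $m_2=\mathbb EJ^2$.

The local limit of $H_N$ is the weighted adjacency operator $H$ of a Galton–Watson tree $T$ with root $o$ and Poisson($p$) offspring. It is almost surely essentially self-adjoint [19, Lemma 3.1]. On a tree the signs can be gauged away, so we take the weights positive. The spectral measures are symmetric, so the proofs only consider $E>0$.

**Theorem 1.** *Assume (W). For every $p\ge p_0(w)$ there is a number $E_c>0$ such that, almost surely on the event that $T$ is infinite:*

1. *the spectrum of $H$ is purely absolutely continuous in $\{0<|E|<E_c\}$, and the spectral measure of $o$ has an almost everywhere positive density there;*
2. *the spectrum of $H$ is pure point in $\{|E|>E_c\}$.*

Since the degrees are unbounded, the second region does contain spectrum.

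Let $H_N^+$ be the ferromagnetic matrix whose entries are the moduli of those of $H_N$. We observe the bump through the spectral measure $\sigma_N$ of $H_N^+$ at the uniform vector $N^{-1/2}(1,\dots,1)$.

**Theorem 2.** *Assume (W). For fixed $p>1$, $\sigma_N$ converges weakly in probability to a measure $\sigma$. There are numbers $E_b$ and $\Gamma$ such that, as $p\to\infty$, the image of $\sigma$ under $E\mapsto(E-E_b)/\Gamma$ converges weakly to the standard Cauchy law. They satisfy*
$$E_b=p+m_2+o(1),\qquad \Gamma=\exp\big[-(1+o(1))\,b^{-2}p^2\ln p\big],$$
*and*
$$E_c-E_b=(2+o(1))\sqrt{\Gamma\,p\ln p/\pi}. \tag{1}$$

For $z=E+i\eta$ in the upper half-plane $\mathbb C_+$, let $G(x,y)$ be the kernel of $(z-H)^{-1}$ and $G=G(o,o)\in\mathbb C_-$. If the root has $k$ children, whose subtrees have Green functions $G_i$, then
$$G=\frac1{z-\Sigma},\qquad \Sigma=\sum_{i=1}^kJ_i^2G_i. \tag{2}$$

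Constants $c,C$ depend only on $w$ and on fixed parameters, such as the order of a derivative. Constants $C'$ may also depend on $p$ and $E$, locally uniformly in $E>0$. We set
$$I=[-1,1],\quad h_0(x)=(1+x^2)^{-1/2},\quad r=p^{9/10},\quad W=[p-r,p+r],\quad \Theta=b^{-2}p^2\ln p.$$
The symbol $\varepsilon$ denotes a positive quantity of the form $e^{-(1+o(1))\Theta}$. It may change from one occurrence to the next, and it absorbs powers of $p$.

## 3. The real recursion

### 3.1 Projection onto the real axis

Let $\mathcal C$ be a standard Cauchy variable. The *projection* of a complex number $\zeta$ is the law of $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\,\mathcal C$, that is, harmonic measure seen from $\zeta$. It commutes with real Möbius maps, and it turns sums within a half-plane into convolutions. This device goes back to [20, 12].

Let $\mu_z$ be the projection of $G$, averaged over the tree. By (2) it solves
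$$X\overset d=\frac1{E+\eta\,\mathcal C-S},\qquad S=\sum_{i=1}^kJ_i^2X_i, \tag{3}$$
where $k$ is Poisson($p$), the $X_i$ are copies of $X$, and all variables are independent. Cutting the tree at increasing depth shows that $\mu_z$ is the limit of the iterates of (3), started from $1/(E+\eta\,\mathcal C)$. A *limit law at $E$* is a weak limit point of $\mu_{E+i\eta}$ as $\eta\downarrow0$.

**Lemma 3.** *Whatever the law of the $X_i$, the law of $S$ has a smooth density $f$ on $\mathbb R\setminus\{0\}$, and*
$$|f^{(j)}(s)|\le C_j|s|^{-j-1}\,\mathbb E\Big[k^{j+1};\ b^2\sum_i|X_i|\ge|s|\Big].$$

*Proof.* Condition on $k$ and the $X_i$. Shifting all the variables $\ln J_i^2$ by $t$ shifts $\ln|S|$ by $t$ and preserves the sign of $S$. The $(j+1)$-th derivative of their joint density along this shift has $L^1$ norm at most $C_jk^{j+1}$. So, for each sign of $S$, the density of $\ln|S|$ has $j$-th derivative bounded by $C_jk^{j+1}$. It vanishes beyond $\ln(b^2\sum|X_i|)$. ∎

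Let $\eta\le1$ and $u=E+\eta\,\mathcal C-S$. By Lemma 3, the density of $u$ is at most $C'$ on $[-E/4,E/4]$. This gives the first of the bounds
$$\mathbb P(|X|>t)\le C'/t,\qquad \mathbb P(|u|>t)\le C'/t, \tag{4}$$
and the second follows from the first. In particular, limit laws exist and solve (3) with $\eta=0$.

We often use that $J^2x$ has density at most $C/|x|$. Applying this when $b^2|x|>E/8$, and the bound on the density of $u$ otherwise, gives for $0<s<1$
$$\mathbb E|u-J^2x|^{-s}\le C'h_0(x)^s. \tag{5}$$
Finally, the density of $J^2X$ at $y$ is at most $C|y|^{-1}\mathbb P(|X|\le C|y|)\le C'$. Hence we have the Wegner estimate
$$\mathbb E\big|\operatorname{Im}(\zeta-J^2G)^{-1}\big|\le C'\qquad(\zeta\in\mathbb C_+). \tag{6}$$

### 3.2 The tails

**Lemma 4.** *Fix $c_0>0$ and $0<\delta<1/2$, and let $p$ be large.*

*(a) If $E\ge c_0p$ and $\eta\le e^{-p^3}$, then $\mathbb P(|EX-1|>\delta)\le e^{-p^2}$ under $\mu_z$. The same holds for limit laws.*

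*(b) Let the law of the $X_i$ be a mixture of limit laws at energies in $W$. For $s\ge p-Cr$ we have $\mathbb P(|S|\ge s)\le\varepsilon$ and $|f^{(j)}(s)|\le\varepsilon$. For $|s-p|\le2r$ we have $f(s)\ge\varepsilon$.*

*Proof.* (a) Call $X$ *typical* if $|EX-1|\le\delta$, and *huge* if $|X|>\delta'E$, where $\delta'=\delta/(8b^2)$. Let $\alpha_1$ and $\alpha_2$ be the probabilities of being atypical and huge. The event that $k>\delta'E^2/2$ or $|\eta\,\mathcal C|>1$ has probability at most $a=e^{-2p^2}$.

Outside this event, suppose that at most one child is atypical and none is huge. Then $|S|\le\delta E/4$, and the parent is typical. Given a huge child, integration over its weight shows that the parent is huge with probability at most $C/E^2$. One iteration of (3) therefore gives
$$\alpha_1'\le a+p^2\alpha_1^2+p\alpha_2,\qquad \alpha_2'\le a+p^2\alpha_1^2+CpE^{-2}\alpha_2. \tag{7}$$
The region $\alpha_1\le5pa$, $\alpha_2\le3a$ is invariant and contains the starting law.

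(b) By (a), $X=(1+o(1))/p$ outside an event of probability $e^{-p^2}$; we now use "typical" in this sense. Consider the event that $k\le(1-\delta)p^2/b^2$ and fewer than $\sqrt p$ children are atypical. Its complement has probability $a\le e^{-(1-\delta-o(1))\Theta}$. On the event, the children with $|X_i|\le1$ contribute at most $(1-\delta/2)p$ to $b^2\sum|X_i|$.

For a limit law, put $\alpha_1=\mathbb P(|X|>1)$ and $\alpha_2=\mathbb P(|X|>r)$. The argument above gives (7) with $\alpha_i'=\alpha_i$ and with $r$ in place of $E$. Since $p^3\alpha_1\to0$ by (a), we get $\alpha_1\le Cpa$. Hence, for mixtures too,
$$\mathbb P\Big(b^2\sum|X_i|>(1-\delta/2)p\Big)\le Cp^2a.$$
As $\delta$ is arbitrary, the upper bounds follow from Lemma 3.

For the lower bound, fix $t_0$ close to $b^2$ with $w(t_0)>0$. Require exactly $k=\lfloor p^2/t_0\rfloor$ children, all typical. This has probability $e^{-(1+o(1))k\ln p}$. Then $t=s/\sum X_i$ tends to $t_0$, so $w\ge c$ on $[t-c,t+c]$.

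Choose $J_1^2,\dots,J_{k-1}^2$ in turn so that the partial sums of $(J_i^2-t)X_i$ stay within $c/(2p)$ of zero. Each choice has conditional probability bounded below by a constant. The last weight then gives $S$ a conditional density at least $c$ at $s$. Finally let $t_0\to b^2$. ∎

In case (a), with probability $1-e^{-cp}$ there are at most $2p$ children and all are typical. Lemma 3 then gives
$$\mathbb P(|S|>C)\le e^{-cp},\qquad |f^{(j)}(s)|\le e^{-cp}\quad\text{for }|s|>C. \tag{8}$$

### 3.3 Dependence on the energy

Put $\Lambda=e^{0.9\Theta}$. Let $\|\phi\|_*$ be the least $A$ such that $\phi$ is $A$-Lipschitz on $[-r,r]$ and $|\phi-\phi(0)|\le A\Lambda$ on $\mathbb R$. Let $\mu,\mu'$ be limit laws at $E,E'\in W$, with corresponding sums $S,S'$. Let $S_t$ be the sum built from $(1-t)\mu+t\mu'$.

**Lemma 5.** *The limit law at each $E\in W$ is unique. For bounded measurable $\psi$,*
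$$|\mathbb E\psi(S')-\mathbb E\psi(S)|\le\frac Cp|E'-E|\ \sup_t\big\|x\mapsto\mathbb E\psi(S_t+J^2x)\big\|_*. \tag{9}$$
*In particular, $|f_{E'}(s)-f_E(s)|\le\varepsilon^{0.9}|E'-E|$ for $|s-p|\le2r$.*

*Proof.* Let $d=\sup\{|\mu'(\phi)-\mu(\phi)|:\|\phi\|_*\le1\}$, which is finite. Differentiating a compound Poisson law in its intensity gives
$$\mathbb E\psi(S')-\mathbb E\psi(S)=p\int_0^1(\mu'-\mu)\big(x\mapsto\mathbb E\psi(S_t+J^2x)\big)\,dt. \tag{10}$$
It therefore suffices to prove $d\le C|E'-E|/p^2$.

Take $\|\phi\|_*\le1$ with $\phi(0)=0$, and put $\psi(s)=\phi(1/(E-s))$. We claim that $y\mapsto\mathbb E\psi(S_t+y)$ is $Cp^{-2}$-Lipschitz for $|y|\le(b^2+2)r$. Split the law of $S_t$ by a smooth cutoff around $p$, of width a large multiple of $r$. On the inner part, put the derivative on the density; this costs $\Lambda\varepsilon$. On the outer part $|E-S_t-y|\ge r$, and the derivative is at most $|E-S_t-y|^{-2}$. By (8), its mean there is at most $Cp^{-2}$.

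For $|x|>r$, integration over $J$ gives $|\mathbb E\psi(S_t+J^2x)|\le r+C\Lambda/r^2$. Thus $x\mapsto\mathbb E\psi(S_t+J^2x)$ has seminorm at most $C/r^2$. By (3) and (10),
$$d\le Cp^{-2}|E'-E|+Cpr^{-2}d,$$
and $p/r^2\to0$.

For the last assertion, let $\psi$ approach a Dirac mass at $s$. The function in (9) is then $\varepsilon$-Lipschitz on $[-r,r]$ and bounded by $C/r$. ∎

## 4. Localized and extended states

Fix a limit law at $E>0$. One step along a branch is the Möbius map
$$x\mapsto\xi=\frac1{E-S-J^2x},\qquad\text{with matrix}\quad M=\frac1J\begin{pmatrix}0&1\\-J^2&E-S\end{pmatrix}\in SL_2(\mathbb R).$$
Let $M^{(n)}$ be a product of $n$ independent copies of $M$. The transfer operator is
$$\mathcal Kh(x)=p\,\mathbb E\big[J|\xi|\,h(\xi)\big],\qquad\text{so that}\quad \mathcal K^nh_0(x)=p^n\,\mathbb E\|M^{(n)}(x,1)\|^{-1}. \tag{11}$$
Consider two conditions on $E$.

**(L)** For some limit law and some $n$, $\mathcal K^nh_0\le h_0/4$.

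**(D)** For every limit law, $\limsup_n\big(\int_I\mathcal K^nh_0\,dx\big)^{1/n}>1$.

**Proposition 6.** *Assume (W) and $p>1$, and let $U\subset(0,\infty)$ be an open interval. The following hold almost surely when $T$ is infinite. If (L) holds throughout $U$, the spectrum in $U$ is pure point. If (D) holds throughout $U$, it is purely absolutely continuous, with almost everywhere positive density at the root.*

We first treat a fixed energy and then integrate.

### 4.1 Decay under (L)

By Jensen's inequality, for some $s<1$ we have $p^n\mathbb E\|M^{(n)}e\|^{-s}\le1/3$ for all unit vectors $e$. Now $\|M^{(n)}e\|^{-s}\le\|M^{(n)}\|^s$, which is uniformly integrable by (4). So the bound persists, with $1/2$, along a sequence $\eta\downarrow0$ when $E-S$ is replaced by the variable $u$ of Section 3.1. By submultiplicativity,
$$p^m\sup_e\mathbb E\|M^{(m)}e\|^{-s}\le C'2^{-m/n}.$$

The expected sum of $|G(o,x)|^s$ over generation $m$ equals $p^m\mathbb E|J_1\cdots J_m/P|^s$. Here $P$ is the determinant of the tridiagonal matrix with off-diagonal entries $-J_j$ and independent diagonal entries distributed as $z-\Sigma$. The determinant is affine in each diagonal entry and has no zero in $\mathbb C_+$, so $|P|^{-s}$ is bounded by its Poisson integral in that entry. We may therefore replace the diagonal entries by independent copies of $u$.

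Then $J_1\cdots J_m/P=x_0\prod_{j=1}^mJ_jx_j$, where $x_0$ has law $\mu_z$ and $x_j=1/(u_j-J_j^2x_{j-1})$. Integrating the last step with (5) bounds the $s$-th moment by $C'\sup_e\mathbb E\|M^{(m-1)}e\|^{-s}$. Hence $\mathbb E\sum_x|G(o,x)|^s\le C'$ along the sequence.

The norm $\|(z-H)^{-1}\delta_o\|$ increases as $\eta\downarrow0$, so it is almost surely bounded. By the spectral theorem, $(z-H)^{-1}\delta_o$ then converges in $\ell^2$.

### 4.2 Instability of the real solution under (D)

We show that $\operatorname{Im}G$ cannot tend to zero in probability. Suppose it does, and pass to a sequence along which $G$ converges in distribution to a limit law.

We first find many products that return to a compact set. We have $\int_I\|M(x,1)\|^{-1}dx\le C\ln(2\|M\|)/\|M\|$. So (D) and a dyadic decomposition give $\delta>0$, arbitrarily large $n$, and $t=t_n\ge1$ with
$$p^n\,\mathbb P\big(t\le\|M^{(n)}\|\le2t\big)\ge te^{\delta n}.$$

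The variable $X$ takes both signs: it equals $1/E$ when $k=0$, and it is negative when enough children equal $1/E$. Hence the law of $S$ dominates a multiple of Lebesgue measure on every compact set. For fixed weights, $(S_1,S_2,S_3)\mapsto M^{(3)}$ maps $\{S_2\ne E\}$ diffeomorphically onto a subset of $SL_2(\mathbb R)$ of full measure. Convolving, the law of $M^{(6)}$ dominates a multiple of Haar measure on every compact set.

If $A$ and $A'$ have norms in $[t,2t]$, the matrices $B$ with $\|B\|\le2$ and $\|A'BA\|\le C$ have Haar measure at least $ct^{-2}$. Indeed, after rotations $A$ and $A'$ are diagonal, and it suffices that $|B_{11}|\le t^{-2}$. Thus $p^{2n}\mathbb P(\|M^{(2n+6)}\|\le C)\to\infty$ along these $n$. Adding six more steps, for any closed disc $D\subset\mathbb C_-$ we find $m$ such that
$$p^m\,\mathbb P\big(M^{(m)}\zeta\in\operatorname{int}D\big)\ge2\qquad\text{for all }\zeta\in D. \tag{12}$$

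We can fix $D$ so that $\alpha=\mathbb P(G\in D)$ is positive for all small $\eta$ in the sequence. Indeed, the support of $J^2G$ contains two points with bounded real parts of opposite signs and imaginary parts in $(-1/2,0)$. Adding copies of them one at a time, we reach a value of $\Sigma$ with bounded real part and imaginary part in $[-3/2,-1]$.

By assumption $\alpha\to0$. For a site $x$ in generation $m$, consider the event that $G\in D$ and that $x$ is the only site of its generation whose subtree has Green function in $D$. These events are disjoint. Summing over $x$ and using (12) gives
$$\alpha\ge p^m\alpha\,\big(2p^{-m}-o(1)\big),$$
which is a contradiction.

### 4.3 Spectral types

It suffices to study the spectral measure of the root when $k\ge2$. By unimodularity [21], the conclusion then holds at all sites of degree at least two. In an infinite tree, a vector orthogonal to the cyclic subspaces of these sites is supported on leaves and lies in the kernel of $H$.

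Let $U'$ be an open interval with compact closure in $U$. When $k\ge2$ we may single out one child and still apply (6) to another.

Under (L), the identity $\eta\sum_x|G(o,x)|^2=|\operatorname{Im}G|$ gives
$$\eta\sum_{|x|>n}|G(o,x)|^2\le|\operatorname{Im}G|\sum_i\min\Big(1,\ b^2\sum_{|x|>n}|G_i(i,x)|^2\Big),$$
where $G_i(i,\cdot)$ is computed in the $i$-th subtree. By (6) and Section 4.1, the expectation on $\{k\ge2\}$ is bounded, and it tends to zero as $\eta\downarrow0$ and then $n\to\infty$. By the RAGE theorem, the same double limit of the integral of the left side over $U'$ is $\pi$ times the continuous spectral mass of $U'$. That mass therefore vanishes.

Under (D), for almost every $E$ the boundary values exist and $q=\mathbb P(\operatorname{Im}G(E+i0)=0)<1$. By (2), $q=e^{p(q-1)}$, so $q$ is the extinction probability. Thus $\operatorname{Im}G(E+i0)\ne0$ almost surely when $T$ is infinite.

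Next, $|G|>K$ forces $|\operatorname{Im}G_i|\le C/K$ for every child. Applying this to a child with infinite subtree, and (6) to another child, we get
$$\mathbb E\big[|\operatorname{Im}G|;\ |G|>K,\ k\ge2,\ T\text{ infinite}\big]\le C'\,\mathbb P\big(|\operatorname{Im}G|\le C/K,\ T\text{ infinite}\big).$$
Integrate over $U'$, and let $\eta\downarrow0$ and then $K\to\infty$. The right side tends to zero, while the left side controls the expected singular mass of $U'$. This proves Proposition 6. ∎

## 5. The mobility edge

### 5.1 A qualitative argument

In the tails, a typical site attenuates a wave by $J/E$ and offers $p$ ways to continue. The total amplitude at distance $n$ therefore behaves as $\lambda^n$, with $\lambda\approx p/E$. The sum of the amplitudes diverges at the bump, whereas localization is decided by the sum of their moduli.

The two sums differ only at resonant hubs, where the denominator $u$ of $\xi$ is small. Let $\bar R$ be the density of such steps. In the first sum, $1/(u+i0)$ gives an imaginary part $\pi\bar R$. In the second, $1/|u|$ gives a logarithm, cut off by the distance $1/(1-\lambda)$ to the next hub. The transition thus occurs when $(1-\lambda)^2$ is of order $\bar R\ln p$, which explains the square root in (1). We now make this precise.

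### 5.2 Method and definitions

Write $h^\flat(u)=|u|^{-1}h(1/u)$. Represent a function $h$ on $\mathbb R$ by the pair $(h|_I,h^\flat|_I)$, with the supremum norm on the first component and the $L^1$ norm on the second. Call this space $\mathcal X$. With $w_1(t)=\sqrt t\,w(t)$, a change of variables gives
$$(\mathcal Kh)^\flat(v)=p\,\mathbb E\int w_1\big(v(E-S-u)\big)\,h^\flat(u)\,du. \tag{13}$$
For $E\ge c_0p$ it follows that $\mathcal K=\begin{pmatrix}\mathcal L&\mathcal R\\ \mathcal Q&\tilde{\mathcal L}^*\end{pmatrix}$, where
$$\mathcal Lh(x)=p\,\mathbb E\big[J|\xi|h(\xi);\ |\xi|\le1\big],$$
$$\tilde{\mathcal L}h(y)=p\,\mathbb E\big[J|\tilde\xi|h(J^2\tilde\xi);\ J^2|\tilde\xi|\le1\big],\qquad\tilde\xi=(E-S-y)^{-1}.$$
The operator $\mathcal R$ has kernel $R(x,u)=p\,\mathbb E[Jf(E-J^2x-u)]$, and $\mathcal Q$ is the part $|u|>1$ of (13).

In (13), $u$ ranges over an interval of length $C/|v|$. Hence $\mathcal Q1(v)\le Cp\ln(2/|v|)$ and $\|\mathcal Q\|\le Cp$. The logarithm is needed only when $|E-S|>c/|v|$, which has probability at most $C'|v|$. Therefore
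$$|\mathcal Kh|\le C'\|h\|_{\mathcal X}\,h_0. \tag{14}$$

Let $\tilde\lambda$ be the spectral radius of $\tilde{\mathcal L}$. For $\tau>\tilde\lambda$, define the first return operator
$$\mathcal M_\tau=\mathcal L+\mathcal R(\tau-\tilde{\mathcal L}^*)^{-1}\mathcal Q.$$

**Lemma 7.** *Let $h$ be bounded above and below on $I$ by positive constants.*

*(a) If $\mathcal Lh\ge\tau h$ or $\mathcal M_\tau h\ge\tau h$ for some $\tau>1$, the growth condition in (D) holds. The same is true if $\mathcal M_1h\ge\theta h$ with $\theta>1$.*

*(b) If $\mathcal M_1h\le\theta h$ with $\theta<1$, then (L) holds.*

*Proof.* (a) The last case reduces to the second by continuity in $\tau$. Take $\hat h=(h,0)$ in the first case and $\hat h=(h,(\tau-\tilde{\mathcal L}^*)^{-1}\mathcal Qh)$ in the second. Then $\mathcal K\hat h\ge\tau\hat h$, so $\hat h\le C'h_0$ by (14). Hence $\mathcal K^nh_0\ge\tau^n\hat h/C'$.

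(b) For some $\tau<1$, the spectral radius of $\mathcal M_\tau$ is below $\tau$. Ordering terms by their number of visits to the first component shows that $\sum_n\tau^{-n}\mathcal K^n$ converges on $\mathcal X$. Apply (14). ∎

### 5.3 Energies outside the window

Suppose that (D) fails for some limit law. Submultiplicativity of the norm gives $p\,\mathbb E\|M\|^{-1}\le1$, and hence $\mathbb E\min(1,|X|)\le C/p$. With probability at least $e^{-C}$, no child has $|X_i|>1$. Independently, the sum of $|X_i|$ over the children with $|X_i|\le1$ has mean at most $C$. So $|S|\le C$ with probability at least $c$, and
$$\mathbb E\min(1,|X|)\ge c/(E+C).$$
The two bounds are incompatible if $E\le c_0p$, for a small $c_0$ and large $p$. We fix this $c_0$. Then (D) holds on $(0,c_0p]$.

For $E\ge c_0p$, (8) shows that $\mathcal L1$ and $\tilde{\mathcal L}1$ equal $p/E+O(1/p)$, and that $\|\mathcal R\|\le e^{-cp}$. Lemma 7 with $h=1$ gives (D) for $E\le p-r$ and (L) for $E\ge p+r$.

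### 5.4 The regular steps

From now on $E\in W$, and the limit law is unique. Let $\|h\|_{\rm Lip}=|h(0)|+\operatorname{Lip}(h)$ on $I$.

The function $h^\flat(u)1_{|u|\ge1}$ has derivative at most $\|h\|_\infty u^{-2}+\operatorname{Lip}(h)|u|^{-3}$. It also has two jumps, at points where the density of $E-S-J^2x$ is at most $\varepsilon$. By (8), $\mathcal L$ is therefore within $O(1/p)$, in the Lipschitz operator norm, of the rank one operator $h\mapsto h(0)\,\mathcal L1(0)$.

So $\mathcal L$ has a simple leading eigenvalue $\lambda$. Its eigenfunction $\varphi$ satisfies $\varphi(0)=1$ and $\operatorname{Lip}(\varphi)=O(1/p)$. By positivity, the left eigenvector is a probability measure $\ell$. On $\ker\ell$ the norm of $\mathcal L$ is $O(1/p)$. The same holds for $\tilde{\mathcal L}$, with $\tilde\lambda,\tilde\varphi,\tilde\ell$. Moreover,
$$\lambda=\frac pE+\frac{m_2+o(1)}p,\qquad\tilde\lambda=\lambda+O(\varepsilon). \tag{15}$$
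The first formula follows from $\lambda=\mathcal L\varphi(0)$, since on the event used in (8) the sum $S$ is bounded and has mean $m_2+o(1)$. For the second, put $h(y)=p\,\mathbb E[|\tilde\xi|\varphi(\tilde\xi);|\tilde\xi|\le1]$. Then $\tilde{\mathcal L}h=\lambda h+O(\varepsilon)$, because the cutoffs matter only when $S=E+O(1)$. Now apply $\tilde\ell$.

If $h(0)=1$ and $\operatorname{Lip}(h)\le1$, then uniformly on $I$
$$\mathcal L_{E'}h-\mathcal L_Eh=-(1+o(1))\frac{E'-E}p, \tag{16}$$
and likewise for $\tilde{\mathcal L}$. Indeed, the explicit dependence on $E$ gives the main term, $-p\,\mathbb E[J\xi^2;|\xi|\le1]$. By (9), the change in the law of $S$ contributes only $O(|E'-E|/p^2)$. By linearity, (16) also gives $\|(\mathcal L_{E'}-\mathcal L_E)h\|_\infty\le C|E'-E|\,\|h\|_{\rm Lip}$ for every $h$.

Taking $h=\varphi$ and applying $\ell_{E'}$, we see that $\lambda$ decreases with slope $-(1+o(1))/p$. It equals $1$ at a unique point
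$$E_0=p+m_2+o(1).$$

### 5.5 The resonant steps

By Lemmas 4 and 5, $R$ is bounded above and below by quantities of type $\varepsilon$, its derivatives in $x$ and $u$ are $O(\varepsilon)$, and
$$|R_{E'}-R_E|\le\varepsilon^{0.9}|E'-E|,\qquad\|\mathcal Q_{E'}-\mathcal Q_E\|\le Cp\,|E'-E|. \tag{17}$$
The second bound is (9), applied to (13) for each $v$. With $a=E-S$, we also have
$$\int_I\mathcal Q1\,dv=p\,\mathbb E\Big[J\int_I\frac{1\{|av-J^2|>|v|\}}{|av-J^2|}\,dv\Big]=(4+o(1))\ln p. \tag{18}$$
This is because, for $a\sim p$, the variable $av-J^2$ takes both signs and its modulus ranges from order $1/p$ to order $p$.

Define $\bar R(E)=\iint R\,d\ell\,d\tilde\ell$, which is of type $\varepsilon$, and put $\Delta=e^{-\Theta/4}$. For any Lipschitz $\psi$ we can write
$$\psi-\ell(\psi)=(1-\mathcal L)\psi_1,\qquad\|\psi_1\|_{\rm Lip}\le C\|\psi\|_{\rm Lip}, \tag{19}$$
and likewise for $\tilde{\mathcal L}$. Take (19) at $E_0$ and apply $\ell_E$. For $|E-E_0|\le\Delta$, (16) gives $|\ell_E(\psi)-\ell_{E_0}(\psi)|\le C\Delta\|\psi\|_{\rm Lip}$, and the same holds for $\tilde\ell$. Together with (17), this yields
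$$\bar R(E)=(1+o(1))\,\bar R(E_0)\qquad(|E-E_0|\le\Delta). \tag{20}$$

We can now finish the proof of Theorem 1. We have $(\mathcal M_\tau-\mathcal L)h(x)=\int_I\psi_x\,\mathcal Qh\,dv$, where
$$\psi_x=(\tau-\tilde{\mathcal L})^{-1}R(x,\cdot)=\frac{\tilde\ell(R(x,\cdot))}{(\tau-\tilde\lambda)\,\tilde\ell(\tilde\varphi)}\,\tilde\varphi+O(\varepsilon) \tag{21}$$
in the Lipschitz norm. Put $E_1=E_0+e^{-0.6\Theta}$.

For $E<E_0$ we have $\lambda>1$, so (D) holds. For $E_0\le E\le E_1$, take $\tau=1+e^{-0.6\Theta}$. By (18) and (21), $\mathcal M_\tau\varphi\ge(\lambda+\varepsilon^{0.4})\varphi\ge\tau\varphi$, so (D) holds again.

For $E\ge E_1$ we have $1-\tilde\lambda\ge\varepsilon^{0.6}$, so $\mathcal M_1$ is within $\varepsilon^{0.4}$ of $\mathcal L$. It has a leading eigenvalue $\theta(E)$, with an eigenfunction $h=1+O(1/p)$ in the Lipschitz norm, normalized by $h(0)=1$. Applying $\ell$ and using (18) and (21) gives
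$$\theta(E)=\lambda+(4+o(1))\frac{\bar R\,\ln p}{1-\tilde\lambda}+O(\varepsilon). \tag{22}$$

We claim that $\theta$ is strictly decreasing. Let $E'>E\ge E_1$, and let primes refer to $E'$. Then
$$\psi_x'-\psi_x=(1-\tilde{\mathcal L}')^{-1}\big[(\tilde{\mathcal L}'-\tilde{\mathcal L})\psi_x+R'(x,\cdot)-R(x,\cdot)\big].$$
By (16), the main term of (21) contributes negatively to the bracket. The other contributions are at most $\varepsilon^{0.9}(E'-E)$. The resolvent is positive and has supremum norm at most $\varepsilon^{-0.6}$, so
$$\psi_x'-\psi_x\le\varepsilon^{0.3}(E'-E).$$
Also $\|\psi_x\|_\infty\le\varepsilon^{0.4}$. With (16) and (17) we obtain
$$\mathcal M_1'h\le\big(\theta(E)-c(E'-E)/p\big)\,h,$$
which proves the claim.

By (22), $\theta(E_1)>1>\theta(p+r)$. Set $E_c=\sup\{E:\theta(E)>1\}$. Lemma 7 and Section 5.3 give (D) on $(0,E_c)$ and (L) on $(E_c,\infty)$. Proposition 6 completes the proof of Theorem 1. ∎

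To locate the edge, write $\bar R=\bar R(E_0)$ and take $E=E_0+2tp\sqrt{\bar R\ln p}$ with $t>0$ fixed. By (15), (20) and (22),
$$\theta(E)-1=2\sqrt{\bar R\ln p}\,\big(t^{-1}-t+o(1)\big).$$
Therefore
$$E_c-E_0=(2+o(1))\,p\sqrt{\bar R\ln p}. \tag{23}$$

## 6. The ferromagnetic bump

We prove Theorem 2 with $\Gamma=\pi p\bar R(E_0)$, which is of type $\varepsilon$.

### 6.1 The spectral measure of the uniform vector

The $n$-th moment of $\sigma_N$ is the average, over sites, of the total weight of the walks of length $n$ that start there. It converges in probability to $\mathbb E\sum_xH^n(o,x)$. Counting the patterns of coincidences along a walk bounds this limit by $(bp)^n(n+1)!$. These moments determine a measure $\sigma$, and so $\sigma_N\to\sigma$. Its mean is $p$ and its variance is $pm_2$.

For $\eta>p$,
$$F(z):=\int\frac{d\sigma(t)}{z-t}=\mathbb E\sum_xG(o,x). \tag{24}$$
To see this, first delete the edges at sites of degree above a cutoff, and use the Neumann series for large $|z|$. Generation $n$ contributes at most $p^n\eta^{-n-1}$ in modulus. So the identity extends to $\eta>p$ and survives removal of the cutoff.

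Let $\mathcal Y$ be the space of holomorphic functions on $\mathbb C_-$ with norm $|g(0)|+\|g'\|_\infty<\infty$. Put $g^\sharp(u)=g(1/u)/u$, so that
$$|g^\sharp(u)|\le\frac{|g(0)|}{|u|}+\frac{\|g'\|_\infty}{|u|^2},\qquad|(g^\sharp)'(u)|\le\frac{|g(0)|}{|u|^2}+\frac{2\|g'\|_\infty}{|u|^3}. \tag{25}$$
The analogue of $\mathcal K$ without moduli is
$$\mathcal H_zg(x)=p\,\mathbb E\big[Jg^\sharp(z-\Sigma-J^2x)\big].$$
By (25) and Montel's theorem, $\mathcal H_z$ is compact on $\mathcal Y$. It is holomorphic in $z\in\mathbb C_+$ and has small norm for large $\eta$. By the analytic Fredholm theorem, $h_z=(1-\mathcal H_z)^{-1}1$ exists outside a discrete set.

Expanding (24) along paths gives $h_z(0)=1+pF(z)$ for large $\eta$, and hence wherever $h_z$ exists. So $g=h_z/h_z(0)$ satisfies
$$g=\beta+\mathcal H_zg,\qquad g(0)=1,\qquad\beta=\frac1{1+pF(z)}. \tag{26}$$

### 6.2 Bounds near the real axis

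Let $E\in W$ and $\eta\le e^{-p^3}$. Suppose that $\kappa$ is holomorphic in $\mathbb C_+$, with $|\kappa(u)|\le|u|^{-j}$ and $1\le j\le3$. We claim that, for real $x$ and $n\in\{1,3\}$,
$$\big|\mathbb E[J^n\kappa(z-\Sigma-J^2x)]\big|\le C\max(p,|x|)^{-j}. \tag{27}$$

By harmonicity we may replace $\Sigma$ by its projection $S$. Put $\rho=c\max(p,|x|)$. On $[-\rho,\rho]$, the density of $E-S-J^2x$, weighted by $J^n$, has $l$-th derivative at most $C\rho^{-l-1}$. This follows from the smoothness of $w$ if $|x|\ge cp$, and from (8) otherwise.

Insert a smooth cutoff at scale $\rho$. On the inner part, integrate by parts $j+1$ times against the primitive of $\kappa$ of that order based at $i\rho$, which is $O(\rho)$ there. On the outer part, use $|\kappa|\le C\rho^{-j}$. This proves (27).

Combine (25)–(27) with the Phragmén–Lindelöf principle. We get $\|g'\|_\infty\le C/p+C\|g'\|_\infty/p^2$, and then
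$$\|g'\|_\infty\le C/p,\qquad g^\sharp(u)=\frac\beta u+q(u),\qquad|q|\le Cp\ \text{ on }\mathbb C_+, \tag{28}$$
where $q=(\mathcal H_zg)^\sharp$. At $x=0$, the inner part above is $O(e^{-cp})$ by (8), so $1-\beta=\mathcal H_zg(0)=1+o(1)$. In particular,
$$\Phi(z):=\frac1{F(z)}=\frac{p\beta}{1-\beta}$$
is bounded in this region.

### 6.3 The width

For almost every $E\in W$, $\beta$ has a boundary value. By (28), $g$ converges locally uniformly on the closed half-plane along a sequence $\eta\downarrow0$. By Lemmas 3 and 5, the density of $S$ converges locally with all derivatives away from zero. On $I$, equation (26) becomes
$$g(x)=\beta+\mathcal L^sg(x)+\mathcal Rq(x)+\beta\int_I\frac{R(x,u)}{u+i0}\,du. \tag{29}$$
Here $\mathcal L^s$ is $\mathcal L$ with the factor $\xi$ in place of $|\xi|$. It is real, and it is within $\varepsilon$ of $\mathcal L$ in the Lipschitz operator norm. The last two terms have Lipschitz norms at most $\varepsilon$ and $|\beta|\varepsilon$.

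Applying $\ell$ gives $\beta=(1-\lambda)\ell(g)+O(\varepsilon)$. Next take imaginary parts in (29), and use $\operatorname{Im}g(0)=0$ and $\operatorname{Lip}(\mathcal Lh)\le C\|h\|_{\rm Lip}/p$. This gives $\|\operatorname{Im}g\|_{\rm Lip}\le\varepsilon$ on $I$ and $|\operatorname{Im}\beta|\le\varepsilon$. Thus, almost everywhere in $W$,
$$|\Phi(E+i0)|\le C|E-E_0|+\varepsilon,\qquad\operatorname{Im}\Phi(E+i0)\le\varepsilon. \tag{30}$$

Now let $|E-E_0|\le\Delta$, so that $\beta$ and $1-\lambda$ are $O(\Delta)$. Applying $\ell$ to the imaginary part of (29) gives
$$\operatorname{Im}\beta=-\ell(\mathcal R\operatorname{Im}q)+O(\varepsilon\Delta). \tag{31}$$
The change of variables in (13) gives, for $v\in I$,
$$q(v)=\operatorname{sgn}(v)\,p\,\mathbb E\int w_1\big(v(E-S-u)\big)\Big(\frac\beta{u+i0}+q(u)\Big)du.$$
We take the imaginary part and estimate three errors.

- The term containing $\beta$ is $O(p\Delta)$, since $w_1$ has a bounded Hilbert transform.
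- For $|u|>1$ we have $q(u)=(g(1/u)-\beta)/u$, whose imaginary part is $O(\varepsilon/|u|)$.
- For $u\in I$, the factor $\operatorname{sgn}(v)$ matters only if $S>E-1$, which has probability at most $\varepsilon$.

It follows that $\|(1-\tilde{\mathcal L}^*)\operatorname{Im}q\|_{L^1(I)}\le Cp\Delta$. By (19),
$$\int_I\psi\operatorname{Im}q=\tilde\ell(\psi)\int_I\operatorname{Im}q+O\big(p\Delta\|\psi\|_{\rm Lip}\big).$$

Since $q$ is bounded and holomorphic, we may move the integral $\int_Iq$ to the upper unit semicircle. There $uq(u)=1+o(1)$, so $\int_Iq=-i\pi+o(1)$. Inserting this in (31) and using (20), we obtain
$$\operatorname{Im}\Phi(E+i0)=(1+o(1))\,\Gamma\qquad\text{for almost every }|E-E_0|\le\Delta. \tag{32}$$

### 6.4 The line shape

The function $\Phi$ has the Nevanlinna representation
$$\Phi(z)=z-p-\int\frac{d\nu(t)}{z-t},$$
where $\nu$ is a positive measure of mass $pm_2$. Since $\Phi$ is bounded near $W$, $\nu$ has density $\pi^{-1}\operatorname{Im}\Phi(t+i0)$ in the interior of $W$. By (30), the region $|t-E_0|>\Delta$ contributes $O(p/r^2+\varepsilon/\Delta)=o(1)$ to $\int d\nu/(t-E_0)^2$. Together with (32), this shows that for any fixed $c>0$
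$$\Phi'(z)=1+o(1),\qquad\operatorname{Im}\Phi(z)=(1+o(1))(\eta+\Gamma), \tag{33}$$
uniformly for $|z-E_0|\le\Delta^2$ and $\eta\ge c\Gamma$.

It remains to find the centre. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_2$ is the contribution of the part of $\nu$ in the interior of $W$. Then $|\Phi_1'|\le2$ near $E_0$, and $|\Phi_2|\le\varepsilon$ on the line $\eta=\Gamma$. The boundary value of $\Phi_2$ has $L^2$ norm at most $\varepsilon$. So there is a point $E$ within $\varepsilon^{2/3}$ of $E_0$ at which (30) holds and $|\Phi_2(E+i0)|\le\varepsilon^{2/3}$. It follows that $|\Phi(E+i\Gamma)|\le\varepsilon^{2/3}$.

By (33), $\operatorname{Re}\Phi(\cdot+i\Gamma)$ vanishes at a point $E_b$ with $|E_b-E_0|\le\varepsilon^{2/3}$, and
$$\Gamma F(E_b+\Gamma\zeta)\longrightarrow\frac1{\zeta+i}\qquad(\zeta\in\mathbb C_+).$$
The limit is the Stieltjes transform of the Cauchy law. Finally, $E_b-E_0$ is negligible in (23), whose right side is of type $\varepsilon^{1/2}$. Substituting $\bar R=\Gamma/(\pi p)$ gives (1). This proves Theorem 2. ∎

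## 7. Conclusions

For weights satisfying (W) and large $p$, one eigenvalue $\lambda(E)$ of the regular steps governs both the ferromagnetic bump and the Anderson transition. Hubs give the bump a width $\Gamma$, and they push the mobility edge beyond it by a distance of order $\sqrt{\Gamma\,p\ln p}$. The resonance therefore lies inside the extended phase, many widths away from the edge, although the two positions differ by less than any power of $1/p$. The edge does not depend on the signs of the entries, whereas the bump is defined with positive ones.

In these ensembles, all the tail states of the infinite cluster between the band and $E_c$ are extended in the thermodynamic limit. The mechanism requires resonances between distant, very rare hubs. It is thus natural that matrices of the sizes diagonalised in [4] show localized states just outside the band.

We have not estimated $p_0$, nor studied eigenvalue statistics at finite $N$. For entries equal to $\pm1$, Lemma 3 fails, and finite pendant trees produce poles at a dense set of energies. Whether the edge is unique in that case is not decided by our argument.
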